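# First-Order Exactness of a Convex Relaxation of Joint Chance State Constraints in Finely Mixed Random Media of Dimension $n\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal control of a linear diffusion equation on a smooth domain in dimension $n\ge3$. The uniformly elliptic coefficient is a local function of i.i.d. random variables and has a small correlation length $\ell$. The state may fall below a smooth obstacle with probability at most $\tau$. In place of this generally nonconvex joint chance constraint, Kouri, Staudigl and Surowiec proposed to bound an expected penalty by a tolerance $\varepsilon$. For a penalty vanishing to order $k$, we prove that the choice $\varepsilon=\tau\ell^{n+k}$ makes their convex relaxation exact to first order as $\ell\to0$. With $\rho=\ell\log^{1/n}(1/(\tau\ell^n))$, both feasible sets agree with one deterministic set up to an $o(\rho)$ shift of the obstacle. This holds for fixed $\tau$, and for $\tau\to0$ as long as $\rho\to0$. For a strongly convex objective and under a Slater condition, the global optimal values differ by $o(\rho)$. Under a nondegeneracy condition, both exceed the homogenized value by an amount of exact order $\rho$. The proof identifies the non-Gaussian logarithmic tail of the pointwise homogenization error, including its constant.

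**Keywords** Optimization under Uncertainty · State Constraints · Probability Constraints · Expectation Constraints · Stochastic Homogenization

**Mathematics Subject Classification (2020)** 49J20, 90C15, 35B27, 60F10

## 1 Introduction

In this paper, we determine what an expectation constraint on a random PDE solution enforces pointwise when the number of random inputs is large. Given a control $z$, let $u_\ell(z)\in H^1_0(D)$ solve
$$-\nabla\cdot(\kappa(x/\ell)\nabla u)=z+f\quad\text{in }D\subset\mathbb R^n. \tag{1.1}$$
The coefficient depends on about $\ell^{-n}$ independent inputs of equal size. The state should stay above an obstacle $\psi$ on a region $D_0\subset D$, which leads to the joint chance constraint
$$V_\ell(z)\triangleq\mathbb P\big(u_\ell(z)<\psi\text{ somewhere in }D_0\big)\le\tau. \tag{1.2}$$
Since (1.2) need not be convex, Kouri, Staudigl and Surowiec [20] work with a convex penalty $\varphi$ and the constraint
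$$\Phi_\ell(z)\triangleq\mathbb E\int_{D_0}\varphi(\psi-u_\ell(z))\,dx\le\varepsilon, \tag{1.3}$$
which they treat by stochastic approximation. They relate (1.3) to probabilities through Markov's inequality. That argument controls large integrated violations, but not the event in (1.2). Two questions remain. Which $\varepsilon$ corresponds to a given $\tau$? How much optimality does the convex problem lose?

We answer both as $\ell\to0$. We assume that $n\ge3$, that $D$, $D_0$ and $\psi$ are smooth, that the controls are uniformly bounded, and that $\kappa$ is a uniformly elliptic local function of i.i.d. variables. Let $\varphi(t)$ be comparable to $t^k$ for small $t>0$, and set
$$T\triangleq\log\frac1{\tau\ell^n},\qquad\rho\triangleq\ell T^{1/n},\qquad\varepsilon\triangleq\tau\ell^{n+k}. \tag{1.4}$$
The level $\tau$ may depend on $\ell$, provided that it stays away from $1$ and $\rho\to0$. Writing $\bar u(z)$ for the homogenized state, our results are as follows.

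1. There is a seminorm $\Lambda$, determined by the law of $\kappa$, such that at interior points and for $t>0$
$$T^{-1}\log\mathbb P\big(u_\ell(x)-\bar u(x)<-t\rho\big)\to-\big(t/\Lambda(\nabla\bar u(x))\big)^n$$
(Theorem 1).
2. Up to a shift of the obstacle by $o(\rho)$, both (1.2) and (1.3) are equivalent to the deterministic constraint
$$\int_{D_0}\exp\Big(-\Big(\frac{(\bar u(z)-\psi)_+}{\ell\,\Lambda(\nabla\bar u(z))}\Big)^n\Big)dx\le\tau\ell^n \tag{1.5}$$
(Theorem 2).
3. For a strongly convex objective and under a Slater condition, the convex problem solves the chance-constrained problem to global optimality up to $o(\rho)$. The price of uncertainty, that is, the excess over the homogenized optimal value, has exact order $\rho$ whenever a multiplier of the homogenized problem charges the set $\{\Lambda(\nabla\bar u)>0\}$. In that case the relaxation recovers the price with vanishing relative error (Theorem 3).

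The calibration (1.4) requires neither $\Lambda$ nor the homogenized coefficient. The results rest on the following mechanism. Violations are caused by defects of diameter about $\rho$ in which the medium has an atypical effective conductivity. A defect displaces the state by about $\rho$ and has probability $\exp(-c(\rho/\ell)^n)$. Distant defects are independent, so the expected volume of the violation set determines the probability of a violation. This is an instance of Aldous' clumping heuristic [1]. A Gaussian model for fluctuations of size $\ell$ would predict the margin $\ell T^{1/2}$, which is too large by an unbounded factor.

Chance constraints for PDEs are analyzed in [11, 12] and treated numerically in [18, 27]. For almost sure constraints, the consistency of penalization and sampling is proved in [13, 14, 20]. These works keep the law of the inputs fixed and do not compare the optimal values under (1.2) and (1.3). In finite dimensions, convex substitutes for chance constraints are studied in [19, 23]. The closest results there concern the limit $\tau\to0$ for a fixed random vector: see [25] for large deviation approximations and [7] for scaling laws and the asymptotic quality of convex approximations. Here, $\tau$ may be fixed, the number of inputs diverges, and they enter the operator.

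From quantitative homogenization we use large-scale regularity and moment bounds for correctors [2, 3, 4, 16]. For $n\ge3$, [2] bounds the tail of the corrector by $\exp(-ct^{2+\delta})$ for some $\delta>0$. Comparing (1.2) with (1.3) requires the true exponent and the exact constant. Large deviations of solutions are treated in [5] in one dimension, where the equation can be solved explicitly.

Section 2 describes the PDE and the results that we quote, and Section 3 states the optimization problems. Section 4 proves two auxiliary probabilistic estimates and derives the tail asymptotics from them. Section 5 compares the feasible sets and the optimal values.

## 2 Notation and PDE Description

We write $\langle v\rangle_U$ for the mean of $v$ over $U$ and $B_r(x)$ for a ball. Cubes are axis-parallel. Functions on $D$ are extended by zero. The constants $c,C>0$ may depend on the data and on fixed parameters, but not on $\ell$, the control, the point or the realization. Let $\mathbb M$ be the set of symmetric matrices with eigenvalues in $[\kappa_0,\kappa_1]\subset(0,\infty)$.

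**Assumption 1** *We assume that*

1. *$n\ge3$ and $D\subset\mathbb R^n$ is a bounded domain with smooth boundary $\Gamma$;*
2. *$\xi=(\xi_i)_{i\in\mathbb Z^n}$ is an i.i.d. family with values in a Polish space;*
3. *there are an integer $r_0\ge0$ and a measurable $\mathbb M$-valued map $\mathsf k$ such that $\kappa(i+y)=\mathsf k\big(y,(\xi_{i+i'})_{|i'|_\infty\le r_0}\big)$ for $i\in\mathbb Z^n$ and $y\in[0,1)^n$.*

The restrictions of $\kappa$ to sets at mutual sup-norm distance at least $r_1\triangleq2r_0+2$ are thus independent. We put $\kappa_\ell\triangleq\kappa(\cdot/\ell)$. Let $\mathcal M(U)$ be the set of measurable fields $U\to\mathbb M$. For $A\in\mathcal M(D)$, let $S_Ah\in H_0^1(D)$ solve $-\nabla\cdot A\nabla v=h$.

We use the following known facts. All radii in them are at most $1+\operatorname{diam}D$.

**(F1) H-convergence** [24]. For bounded open $U$, H-convergence makes $\mathcal M(U)$ a compact metrizable space. It is implied by $L^2$-convergence and preserves bounds $A\ge\lambda\,\mathrm{Id}$. Restrictions, translations and dilations are continuous. If $A_k\to A$, $v_k\rightharpoonup v$ in $H^1(U)$, and $\nabla\cdot A_k\nabla v_k$ converges in $H^{-1}(U)$, then $A_k\nabla v_k\rightharpoonup A\nabla v$. Almost surely, $\kappa_\ell$ H-converges to a constant matrix $\bar A\le\mathbb E\langle\kappa\rangle_{(0,1)^n}$ [3, Chap. 1].

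We give $\mathcal M(\mathbb R^n)$ the compact metrizable topology of H-convergence on every cube.

**(F2) De Giorgi–Nash–Moser estimates** [15, Chap. 8], [17]. There is $\beta\in(0,1)$ such that, uniformly in $A$, the solution $v\in H_0^1(D)$ of $-\nabla\cdot A\nabla v=\nabla\cdot F$ satisfies $\|v\|_\infty\le C\|F\|_\infty$ and
$$\operatorname{osc}_{B_t(x)}v\le C(t/s)^\beta\big(\|v\|_\infty+s\|F\|_\infty\big),\qquad t\le s.$$
The Green function satisfies
$$0\le\mathcal G_A(x,y)\le C|x-y|^{2-n}\min\{1,(\operatorname{dist}(x,\Gamma)/|x-y|)^\beta\}.$$
Bounded solutions of $\nabla\cdot A\nabla v=0$ on $\mathbb R^n$ are constant.

**(F3) Caccioppoli and Meyers estimates** [22], [3, App. C]. There is $p_0>2$ such that $v=S_Ah$ satisfies, uniformly in $A$,
$$\langle|\nabla v|^{p_0}\rangle_{B_{s/2}(y)}^{1/p_0}\le C[v]_{y,s},\qquad[v]_{y,s}\triangleq s^{-1}\|v\|_{L^\infty(B_s(y))}+s\|h\|_{L^\infty(B_s(y))}.$$

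**(F4) Large-scale Lipschitz estimate** [3, Sects. 3.2 and 3.5]. For $y\in\overline D$ there is a random variable $\mathcal X\ge1$, each of whose moments is bounded uniformly in $\ell$ and $y$, with the following property. If $s\ge\ell$ and $v\in H_0^1(D)$ solves $\nabla\cdot\kappa_\ell\nabla v=0$ in $D\cap B_s(y)$, then
$$\langle|\nabla v|^2\rangle_{B_\ell(y)}\le\mathcal X^2\langle|\nabla v|^2\rangle_{B_s(y)}.$$

**(F5) Correctors** [2, Thm. 1], [3, Sect. 6.1]. Since $n\ge3$, there are $\mathbb Z^n$-stationary scalar fields $\phi_i$ and skew-symmetric fields $\sigma_i$ in $H^1_{\rm loc}$ such that
$$\kappa(e_i+\nabla\phi_i)-\bar Ae_i=\nabla\cdot\sigma_i,\qquad\mathbb E\langle|\phi_i|^2+|\sigma_i|^2\rangle_{(0,1)^n}<\infty.$$

Finally, $S_{\bar A}$ maps $L^\infty(D)$ boundedly into $W^{2,q}(D)$ for all $q<\infty$, and hence into $C^{1,\gamma}(\overline D)$ for all $\gamma<1$ [15, Chap. 9].

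## 3 The Optimization Problem

### 3.1 The Objective Function and the Data

Let $\mathcal Z_{\rm ad}\triangleq\{z\in L^2(D)\mid z_a\le z\le z_b\}$, $u_\ell(z)\triangleq S_{\kappa_\ell}(z+f)$ and $\bar u(z)\triangleq S_{\bar A}(z+f)$. The objective and its homogenized counterpart are
$$j_\ell(z)\triangleq\mathbb E[J_0(u_\ell(z))]+\tfrac\alpha2\|z\|_{L^2}^2,\qquad\bar j(z)\triangleq J_0(\bar u(z))+\tfrac\alpha2\|z\|_{L^2}^2.$$

**Assumption 2** *We assume that*

1. *$f,z_a,z_b\in L^\infty(D)$, $z_a\le z_b$ and $\alpha>0$;*
2. *$J_0:L^2(D)\to\mathbb R$ is convex and Lipschitz on bounded sets;*
3. *$D_0\subset D$ is a smooth domain, possibly equal to $D$, and $\psi\in C^2(\overline{D_0})$ is negative on $\overline{D_0}\cap\Gamma$;*
4. *$\varphi:\mathbb R\to\mathbb R_+$ is convex, vanishes on $(-\infty,0]$, and satisfies $ct^k\le\varphi(t)\le Ct^k$ on $[0,1]$ for some $k\ge1$;*
5. *$\tau=\tau_\ell\in(0,\tau_0]$ for some $\tau_0<1$, the numbers $T,\rho,\varepsilon$ are given by (1.4), and $\rho\to0$ as $\ell\to0$.*

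The penalty in [20, Example 1] has $k=3$, and the Moreau–Yosida penalty has $k=2$. Note that $T\ge n\log(1/\ell)$, so $\ell=o(\rho)$.

### 3.2 The Relaxed and the Homogenized Problem

We compare the sets
$$\mathsf C^{\rm ch}_\ell\triangleq\{z\in\mathcal Z_{\rm ad}\mid V_\ell(z)\le\tau\},\qquad\mathsf C^{\rm rel}_\ell\triangleq\{z\in\mathcal Z_{\rm ad}\mid\Phi_\ell(z)\le\varepsilon\},$$
and the infima $j_\ell^{\rm ch}$ and $j_\ell^{\rm rel}$ of $j_\ell$ over them. The next condition is needed only for the statements on optimal values.

**Assumption 3** *There are $\hat z\in\mathcal Z_{\rm ad}$ and $s_0>0$ with $\bar u(\hat z)\ge\psi+s_0$ on $D_0$.*

For $\omega\in C(\overline{D_0})$, define
$$\mathsf v(\omega)\triangleq\inf\{\bar j(z)\mid z\in\mathcal Z_{\rm ad},\ \bar u(z)\ge\psi+\omega\text{ on }D_0\}.$$
Under Assumption 3, this function is convex and bounded near $0$. Hence $\partial\mathsf v(0)$ is a nonempty weak* compact set of nonnegative measures, the Lagrange multipliers, and
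$$\mathsf v'(0;\omega)=\max_{\mu\in\partial\mathsf v(0)}\int\omega\,d\mu; \tag{3.1}$$
see [8, Chap. 2]. We denote the unique minimizer for $\omega=0$ by $z_0$.

## 4 Analysis of the Random State

This section uses only Assumption 1.

### 4.1 The Cost of a Defect

We first need the probability that the medium imitates a prescribed field $A$. The argument uses the Dirichlet and Neumann energies of [10, 4]. Related constructions for first passage percolation appear in [6, 26].

For a cube $Q$, let $A^Q$ be the restriction of $A$ to $Q$, rescaled to $Q_0\triangleq(0,1)^n$. For $M\in\mathbb M$ and $A\in\mathcal M(\mathbb R^n)$, set
$$\iota(M)\triangleq\sup_{\mathcal O\ni M}\ \liminf_{|Q|\to\infty}\frac{-\log\mathbb P(\kappa^Q\in\mathcal O)}{|Q|},\qquad I(A)\triangleq\int_{\mathbb R^n}\iota(A(x))\,dx.$$
Here $\mathcal O$ ranges over the open neighborhoods of the constant field $M$ in $\mathcal M(Q_0)$, and the cubes have arbitrary positions. The function $\iota:\mathbb M\to[0,\infty]$ is lower semicontinuous, and $\iota(\bar A)=0$ by (F1).

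**Lemma 1** *For $M\in\mathbb M$ and $\eta>0$, there is an open neighborhood $\mathcal O_\eta(M)$ of $M$ with the following property. Let $U$ be a cube and $A_k\to A$ in $\mathcal M(U)$. Suppose that all but a fraction $\eta^2$ of $U$ is covered by finitely many disjoint cubes $Q\subset U$ with $A_k^Q\in\mathcal O_\eta(M)$, whose diameters tend to zero as $k\to\infty$. Then $\langle|A-M|^2\rangle_U\le C\eta^2$, where $C=C(n,\kappa_0,\kappa_1)$.*

*Proof* Let $A'\in\mathcal M(Q_0)$ and let $e$ be a coordinate vector. Choose $g\in e+\nabla H_0^1(Q_0)$ with $\nabla\cdot A'g=0$. Choose $q=A'\nabla v$ such that $q-Me$ is orthogonal to $\nabla H^1(Q_0)$. Then
$$\int_{Q_0}(q-A'g)\cdot A'^{-1}(q-A'g)=\int_{Q_0}(Me\cdot\nabla v+e\cdot A'g)-2e\cdot Me.$$
The right side is continuous in $A'$ by (F1) and vanishes at $A'=M$. Let $\mathcal O_\eta(M)$ be the set on which it is less than $\eta^2$ for every coordinate vector.

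Glue the rescaled fields $g$ and $q$ over the given cubes, using $e$ and $Me$ on the remainder of $U$. This gives gradients $g_k$ and divergence-free fields $q_k$, bounded in $L^2(U)$, with $\langle|q_k-A_kg_k|^2\rangle_U\le C\eta^2$. Their means on each small cube are $e$ and $Me$, so $g_k\rightharpoonup e$ and $q_k\rightharpoonup Me$.

Let $\chi_k\in H_0^1(U)$ solve $\nabla\cdot A_k(g_k+\nabla\chi_k)=0$. Since $\nabla\cdot q_k=0$, we have $\langle|\nabla\chi_k|^2\rangle_U\le C\eta^2$. Along a subsequence $\chi_k\rightharpoonup\chi$, and (F1) gives
$$q_k-A_k(g_k+\nabla\chi_k)\rightharpoonup Me-A(e+\nabla\chi).$$
Weak lower semicontinuity of the norm yields the claim. ∎

**Proposition 1** *Let $A\in\mathcal M(\mathbb R^n)$ and $\tilde\kappa_\ell\triangleq\kappa(y_\ell+\cdot/\ell)$, with arbitrary shifts $y_\ell$.*

1. *For every open $\mathcal O\ni A$, we have $\liminf_{\ell\to0}\ell^n\log\mathbb P(\tilde\kappa_\ell\in\mathcal O)\ge-I(A)$.*
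2. *For every $t<I(A)$, there is an open $\mathcal O\ni A$ with $\limsup_{\ell\to0}\ell^n\log\mathbb P(\tilde\kappa_\ell\in\mathcal O)<-t$.*

*Proof* For the first claim, we may assume that $I(A)<\infty$ and that $\mathcal O$ depends only on the restriction to a cube $U$. Split $U$ into small congruent cubes $U_i$. On each, replace the integrable pair $(A,\iota(A))$ by its value at a uniformly chosen point. The expected $L^1$-error tends to zero with the mesh size. It therefore suffices to prove the bound $-\sum_i|U_i|\iota(M_i)$ when $A=M_i$ on $U_i$.

Take $\eta$ so small that $\mathcal O$ contains every $A'$ with $\langle|A'-M_i|^2\rangle_{U_i}\le C\eta^2$ for all $i$. There are arbitrarily large cubes $Q_i$ with
$$\mathbb P(\kappa^{Q_i}\in\mathcal O_\eta(M_i))\ge e^{-(\iota(M_i)+\eta)|Q_i|}.$$
Fill $y_\ell+U_i/\ell$ with integer translates of $Q_i$, at distance at least $r_1$ from each other and from the boundary. If $Q_i$ is large and $\ell$ is small, they can be chosen to cover all but a fraction $\eta^2$. By independence, the corresponding events all occur with probability at least
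$$\exp\Big(-\ell^{-n}\sum_i|U_i|(\iota(M_i)+\eta)\Big).$$
By Lemma 1, every limit of such realizations lies in $\mathcal O$. By compactness, the realizations themselves lie in $\mathcal O$ for small $\ell$. Now let $\eta\to0$.

For the second claim, choose a cube $U$ and $K<\infty$ such that $\lambda\triangleq\min\{\iota(A),K\}$ satisfies $\int_U\lambda>t$. Fix $\eta>0$. For each $x$, there is an open $\mathcal O_x\ni A(x)$ with $\mathbb P(\kappa^Q\in\mathcal O_x)\le e^{-(\lambda(x)-\eta)|Q|}$ for all large cubes $Q$.

If $x$ is a Lebesgue point of $(A,\lambda)$, all small cubes $Q$ centered at $x$ satisfy $A^Q\in\mathcal O_x$ and $\langle\lambda\rangle_Q\le\lambda(x)+\eta$. Vitali's theorem gives finitely many such cubes $Q_i\subset U$, with centers $x_i$ and disjoint closures, that miss a volume of at most $\eta$. Put $\mathcal O\triangleq\{A'\mid A'^{Q_i}\in\mathcal O_{x_i}\text{ for all }i\}$. By independence, the upper limit in question is at most $-\int_U\lambda+(K+2|U|)\eta$. This is less than $-t$ for small $\eta$. ∎

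### 4.2 Preparatory Estimates

The purpose of this subsection is to show that the medium far from a point cannot compete with a local defect.

**Lemma 2** *If $v=S_{\kappa_\ell}h$, $y\in\overline D$ and $s\ge2\ell$, then $\langle|\nabla v|^2\rangle_{B_\ell(y)}^{1/2}\le C\mathcal X[v]_{y,s}$.*

*Proof* Split $h1_{B_s(y)}$ into its parts on the dyadic annuli $B_t(y)\setminus B_{t/2}(y)$, $t\ge2\ell$, and on a remaining ball of radius $t\in[\ell,2\ell)$. By Sobolev's inequality, each part generates a solution whose gradient has $L^2$-norm at most $Ct^{1+n/2}\|h\|_{L^\infty(B_s(y))}$. Its contribution to the left side is at most $C\mathcal Xt\|h\|_{L^\infty(B_s(y))}$. This is immediate for the ball and follows from (F4) on $B_{t/2}(y)$ for the annuli. These contributions form a geometric series. The rest of $v$ solves the homogeneous equation in $D\cap B_s(y)$, and we bound it by (F4) on $B_{s/2}(y)$, (F3) and the triangle inequality. ∎

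In the remainder of Section 4, $h$ is deterministic and ranges over a bounded subset of $L^\infty(D)$. We write
$$u\triangleq S_{\kappa_\ell}h,\qquad\bar u\triangleq S_{\bar A}h,\qquad w\triangleq u-\bar u.$$
Then $-\nabla\cdot\kappa_\ell\nabla w=\nabla\cdot((\kappa_\ell-\bar A)\nabla\bar u)$. By (F2), $\|w\|_\infty\le C$ and
$$\operatorname{osc}_{B_t(x)}w\le C(t/s)^\beta(\|w\|_\infty+s),\qquad t\le s\le1. \tag{4.1}$$

**Proposition 2** *Let $x\in\overline D$, $8\ell\le R\le1$ and $Y\triangleq\langle w\rangle_{B_R(x)}$. For all $t>0$,*
$$\mathbb P(|Y|>C\ell+t)\le2\exp(-ct^2R^{n-2}\ell^{-n}).$$

*Proof* Put $g\triangleq|B_R|^{-1}1_{B_R(x)\cap D}$ and $G\triangleq S_{\kappa_\ell}g$. Define
$$r(y)\triangleq R+|x-y|,\qquad W\triangleq r^{1-n},\qquad W_0\triangleq W\min\Big\{1,\Big(\frac{R+\operatorname{dist}(x,\Gamma)}r\Big)^\beta\Big\}.$$
The Green function bound in (F2) gives, for every realization,
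$$[G]_{y,r(y)/4}\le CW_0(y). \tag{4.2}$$

*Step 1: the mean.* Testing the equations gives $Y=\int\nabla G\cdot(\bar A-\kappa_\ell)\nabla\bar u$. Take a $W^{1,2n}$-extension of $\nabla\bar u$ and form its multilinear interpolant on $\ell\mathbb Z^n$. Multiply it by a cutoff that is compactly supported in $D$, equals $1$ at distance at least $\ell$ from $\Gamma$, and has gradient at most $C/\ell$. Call the resulting bounded field $P$. Morrey's inequality on each lattice cell gives
$$|\nabla\bar u-P|+\ell|\nabla P|\le C(\ell H+1_{\Gamma_\ell})\quad\text{in }D.$$
Here $H$ is constant on cells with $\|H\|_{L^{2n}}\le C$, and $\Gamma_\ell$ is the union of the cells within distance $\ell$ of $\Gamma$.

Let $(\phi_i^\ell,\sigma_i^\ell)\triangleq\ell(\phi_i,\sigma_i)(\cdot/\ell)$. We use (F5), test the equation for $G$ with $\phi_i^\ell P_i$, and note that $\nabla\cdot(\sigma_i^\ell P_i)$ is divergence-free. This yields
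$$Y=\int\nabla G\cdot(\bar A-\kappa_\ell)(\nabla\bar u-P)+\sum_{i=1}^n\int\Big(g\phi_i^\ell P_i-\nabla G\cdot(\phi_i^\ell\kappa_\ell-\sigma_i^\ell)\nabla P_i\Big).$$
Apply the Cauchy–Schwarz inequality in space and probability on each cell. By Lemma 2, (4.2) and (F5),
$$\mathbb E|Y|\le C\ell+C\int W_0(\ell H+1_{\Gamma_\ell}),$$
where the integral extends over the cells meeting $D$. On this set, $W$ is bounded in $L^{2n/(2n-1)}$. On $\Gamma_\ell$ we have $r\ge c(R+\operatorname{dist}(x,\Gamma))$, and $|\Gamma_\ell\cap\{r\le t\}|\le C\ell t^{n-1}$. Dyadic summation gives $\int_{\Gamma_\ell}W_0\le C\ell$. Hence $\mathbb E|Y|\le C\ell$.

*Step 2: the fluctuations.* Only finitely many $\xi_i$ influence $Y$. Let $E$ be an event of positive probability determined by them. Marton's inequality [21], [9, Chap. 8] provides a coupling of $\xi$ with a vector $\xi'$ of law $\mathbb P(\cdot\mid E)$ such that
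$$\sum_i\mathbb E\big[\mathbb P(\xi_i\ne\xi_i'\mid\xi)^2+\mathbb P(\xi_i\ne\xi_i'\mid\xi')^2\big]\le2\log\frac1{\mathbb P(E)}. \tag{4.3}$$
We recall why one coupling serves for both terms. Order the indices, let $q_i$ be the conditional density of $\xi_i'$ given its predecessors, and couple maximally at each step. The mismatch probability given $(\xi,\xi'_{<i})$ is $(1-q_i(\xi_i))_+$, and given $\xi'$ it is $(1-1/q_i(\xi_i'))_+$. Now (4.3) follows from Jensen's inequality, the chain rule for relative entropy, and
$$(1-q)_+^2+q(1-1/q)_+^2\le2(q\log q-q+1).$$

Marking quantities evaluated at $\xi'$ by a prime, we have
$$Y'-Y=\int\nabla G'\cdot(\kappa_\ell-\kappa_\ell')\nabla u.$$
Let $Q_i$ be the cube of side $(2r_0+1)\ell$ influenced by $\xi_i$. Put $W_i\triangleq W(\ell i)$, $a_i\triangleq\langle|\nabla u|^2\rangle_{Q_i}^{1/2}$ and $b_i\triangleq W_i^{-1}\langle|\nabla G'|^2\rangle_{Q_i}^{1/2}$. If $p_1$ is conjugate to $p_0/2$, Young's inequality gives
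$$|Y'-Y|\le C\ell^n\sum_i1_{\{\xi_i\ne\xi_i'\}}W_i\big(a_i^{p_1}+b_i^{p_0/2}\big).$$

The vector $\xi$ has the original law, so $\mathbb Ea_i^{2p_1}\le C$ by Lemma 2. Also $\ell^n\sum_iW_i^2\le CR^{2-n}$. For $\xi'$ we use the deterministic estimates (F3) and (4.2). Applied on the dyadic regions of $r$, they give
$$\ell^n\sum_iW_i^2b_i^{p_0}\le C\int W^{2-p_0}|\nabla G'|^{p_0}\le CR^{2-n}.$$
Condition on $\xi$ in the terms with $a_i$ and on $\xi'$ in those with $b_i$. The Cauchy–Schwarz inequality and (4.3) yield
$$|\mathbb E[Y\mid E]-\mathbb EY|\le C\big(\ell^nR^{2-n}\log(1/\mathbb P(E))\big)^{1/2}.$$
Choosing $E=\{\pm(Y-\mathbb EY)>t\}$ completes the proof. ∎

**Corollary 1** *We have $\mathbb E\|w\|_{L^2}^2\le C\ell^2$. Furthermore, let $N\ge1$, $T\ge\log(1/\ell)$, $\rho=\ell T^{1/n}\le1$ and $y\in\overline D$. There is a constant $C_N$ such that, for small $\ell$, the event $E_N(y)$ on which*
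$$\|w\|_\infty\le C_N\rho,\qquad|\langle w\rangle_{B_{K\rho}(y)}|\le C\ell+C_N\rho K^{-1/4}\quad(K\in\mathbb N,\ K\rho\le1)$$
*has probability at least $1-e^{-NT}$.*

*Proof* The function $w$ differs from its moving average at radius $8\ell$ by at most $8\ell\|\nabla w\|_{L^2}\le C\ell$ in $L^2$. Proposition 2 with $R=8\ell$ gives the first claim.

By (4.1), there is a fixed $\vartheta>0$ with $\operatorname{osc}_{B_{\vartheta\rho}(x)}w\le\frac12(\|w\|_\infty+\rho)$. Hence
$$\|w\|_\infty\le\rho+2\max_x|\langle w\rangle_{B_{\vartheta\rho}(x)}|,$$
where $x$ ranges over a $\vartheta\rho$-net of $\overline D$ with at most $C\ell^{-n}\le Ce^{nT}$ points. Proposition 2 and a union bound give the estimate on $\|w\|_\infty$. The bound for a given $K$ fails with probability at most $2\exp(-cC_N^2K^{1/2}T)$, and we sum over $K$. ∎

### 4.3 The Pointwise Tail

**Definition 1** A *blow-up sequence with slope $e\in\mathbb R^n$* consists of

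1. a sequence $\ell\to0$ and numbers $T\ge\log(1/\ell)$ with $\rho=\ell T^{1/n}\to0$;
2. right-hand sides $h=h_\ell$ bounded in $L^\infty(D)$;
3. nonempty sets $X_\ell\subset D$ that shrink to a point of $D$ and satisfy $\sup_{X_\ell}|\nabla\bar u-e|\to0$.

Every slope occurs, since $\bar u\in C_c^\infty(D)$ can be prescribed. For $y\in X_\ell$, put $A_y\triangleq\kappa_\ell(y+\rho\,\cdot)=\kappa(y/\ell+T^{1/n}\cdot)$. Proposition 1 applies to $A_y$ with $T$ in place of $\ell^{-n}$. It does so uniformly in $y$, because the shifts there are arbitrary.

**Lemma 3** *Let $I(A)<\infty$ and $e\in\mathbb R^n$. There is a unique bounded continuous function $v=v_{A,e}\in H^1_{\rm loc}(\mathbb R^n)$ with*
$$\nabla\cdot A(e+\nabla v)=0,\qquad\lim_{K\to\infty}\langle v\rangle_{B_K(0)}=0. \tag{4.4}$$
*Its supremum norm is bounded in terms of $e$ and an upper bound for $I(A)$.*

*Given a blow-up sequence with slope $e$, and $N\ge1$, $\eta>0$, there is a neighborhood $\mathcal O$ of $A$ such that, for small $\ell$ and all $y\in X_\ell$,*
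$$|w(y)/\rho-v_{A,e}(0)|\le\eta\quad\text{on }E_N(y)\cap\{A_y\in\mathcal O\}. \tag{4.5}$$

*Proof* Uniqueness follows from the Liouville property in (F2).

Suppose that, along a subsequence, we are given points $y\in X_\ell$ and realizations in $E_N(y)$ with $A_y\to A$. The functions $v_\ell\triangleq\rho^{-1}w(y+\rho\,\cdot)$ are bounded by $C_N$ and are equicontinuous by (4.1). On sets exhausting $\mathbb R^n$, they solve
$$-\nabla\cdot A_y\big(\nabla v_\ell+(\nabla\bar u)(y+\rho\,\cdot)\big)=\rho h(y+\rho\,\cdot).$$
By Caccioppoli's inequality, a subsequence converges locally uniformly and weakly in $H^1_{\rm loc}$. By (F1), the limit $v$ solves the equation in (4.4). It also satisfies $\|v\|_\infty\le C_N$ and $|\langle v\rangle_{B_K(0)}|\le C_NK^{-1/4}$ for $K\in\mathbb N$. Thus (4.4) holds, and uniqueness gives $w(y)/\rho\to v(0)$.

If $N>I(A)$, such realizations exist. Indeed, by Proposition 1.1 and Corollary 1, the event $E_N(y)\cap\{A_y\in\mathcal O\}$ is eventually nonempty for every neighborhood $\mathcal O$. This proves existence and the bound. If (4.5) failed for every neighborhood, we could select such realizations with $|w(y)/\rho-v_{A,e}(0)|>\eta$, a contradiction. ∎

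We define the largest displacement that a defect of unit cost can produce:
$$\Lambda(e)\triangleq\sup\{|v_{A,e}(0)|\mid I(A)\le1\}. \tag{4.6}$$
It is finite by Lemma 3, and it is a seminorm because $v_{A,e}$ is linear in $e$.

For $s\ne0$, the field $A(\cdot/s)$ has cost $|s|^nI(A)$ and solution $sv_{A,e}(\cdot/s)$. Negative $s$ reverses the sign at the origin. Consequently, for $t>0$,
$$|v_{A,e}(0)|\le\Lambda(e)I(A)^{1/n},\qquad\inf\{I(A)\mid v_{A,e}(0)<-t\}=(t/\Lambda(e))^n, \tag{4.7}$$
where $t/0\triangleq\infty$.

*Example 1* Let $\kappa=\sum_i\xi_i\chi(\cdot-i)\,\mathrm{Id}$, where $\xi_i\in[\kappa_0,\kappa_1]$ is not deterministic, $\chi\ge0$ has compact support, and $\sum_i\chi(\cdot-i)=1$. This includes random checkerboards. Then $\Lambda$ is a norm.

To see this, choose $\lambda>\mathbb E\xi_0$ with $\mathbb P(\xi_0\ge\lambda)>0$. The fields satisfying $A\ge\lambda\,\mathrm{Id}$ on $Q_0$ form a compact set, which contains $\kappa_\ell$ with probability at least $e^{-C\ell^{-n}}$. By Proposition 1.2, this set contains a field of finite cost. Hence $\iota(M)<\infty$ for some $M\ge\lambda\,\mathrm{Id}>\bar A$. Let $A$ equal $M$ on a ball and $\bar A$ elsewhere. For $e\ne0$ the field $Ae$ is not divergence-free, so $v_{A,e}\not\equiv0$. A translation and (4.7) give $\Lambda(e)>0$.

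**Theorem 1** *Let Assumption 1 hold. For every blow-up sequence with slope $e$ and every $t>0$,*
$$T^{-1}\log\mathbb P(w(y)<-t\rho)\to-(t/\Lambda(e))^n\quad\text{uniformly in }y\in X_\ell. \tag{4.8}$$
*Moreover, let $b>(t/\Lambda(e))^n$. There are a constant $K$ and events $F_y$, determined by the restriction of $\kappa_\ell$ to $B_{K\rho}(y)$, such that for small $\ell$ and all $y\in X_\ell$*
$$\mathbb P(F_y)\ge e^{-bT},\qquad\mathbb P\big(F_y\cap\{w(y)\ge-t\rho\}\big)\le e^{-(b+2)T}. \tag{4.9}$$

*Proof* By (4.7), there is $A$ with $I(A)<b$ and $v_{A,e}(0)<-t$. Apply Lemma 3 with $N=b+2$ and $\eta<-t-v_{A,e}(0)$. After shrinking the neighborhood $\mathcal O$, we may assume that it depends only on the restriction to a ball $B_K(0)$. By Proposition 1.1 and Corollary 1, the events $F_y\triangleq\{A_y\in\mathcal O\}$ satisfy (4.9). This also proves the lower bound in (4.8).

Now let $0<b<(t/\Lambda(e))^n$ and $N=b+2$. Every $A\in\mathcal M(\mathbb R^n)$ has a neighborhood $\mathcal O$ such that, for small $\ell$,
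$$\mathbb P\big(E_N(y)\cap\{A_y\in\mathcal O\}\cap\{w(y)<-t\rho\}\big)\le e^{-bT}.$$
If $I(A)>b$, this follows from Proposition 1.2. If $I(A)\le b$, then $v_{A,e}(0)>-t$ by (4.7), and the event is empty by (4.5). Finitely many such neighborhoods cover $\mathcal M(\mathbb R^n)$. Hence $\mathbb P(w(y)<-t\rho)\le Ce^{-bT}$. ∎

## 5 Exactness of the Relaxation

### 5.1 The Feasible Sets

From now on, $T$, $\rho$ and $\varepsilon$ are given by (1.4), so that $\tau=\ell^{-n}e^{-T}$ and $\varepsilon=\ell^ke^{-T}$. For $z\in\mathcal Z_{\rm ad}$ and $s\in\mathbb R$, define on $\overline{D_0}$
$$d_z\triangleq\frac{\bar u(z)-\psi}\rho,\qquad m_z\triangleq\Lambda(\nabla\bar u(z)),\qquad\pi_z^s\triangleq\exp\Big(-T\Big(\frac{(d_z-s)_+}{m_z}\Big)^n\Big),$$
with $0/0\triangleq0$. The set
$$\mathsf D_\ell(s)\triangleq\Big\{z\in\mathcal Z_{\rm ad}\ \Big|\ \int_{D_0}\pi_z^s\,dx\le e^{-T}\Big\}$$
is the feasible set of (1.5) for the obstacle $\psi+s\rho$. It shrinks as $s$ increases. We put $\bar m\triangleq1+\sup_{z\in\mathcal Z_{\rm ad}}\|m_z\|_\infty$ and write
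$$\theta\triangleq\psi-u_\ell(z)=-\rho d_z-w.$$

Two observations will be used repeatedly. First, $d_z$ has Lipschitz constant at most $C/\rho$, and $\pi_z^s=1$ where $d_z\le s$. Since $e^{-T}\le\ell^n$, it follows that
$$z\in\mathsf D_\ell(s)\quad\Longrightarrow\quad d_z\ge s-C\ell/\rho=s-o(1)\ \text{ on }\overline{D_0}. \tag{5.1}$$
Second, $\bar u(z)-\psi\ge c$ near $\overline{D_0}\cap\Gamma$, uniformly in $z$. Points at which $d_z$ is bounded above therefore stay in a compact subset of $D$. Since the states $\bar u(z)$ are precompact in $C^1(\overline D)$, shrinking sets of such points yield blow-up sequences after passing to a subsequence.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\delta>0$. For all sufficiently small $\ell$,*
$$\mathsf D_\ell(\delta)\subset\mathsf C_\ell^{\rm rel}\subset\mathsf D_\ell(-\delta)\qquad\text{and}\qquad\mathsf D_\ell(\delta)\subset\mathsf C_\ell^{\rm ch}\subset\mathsf D_\ell(-\delta).$$

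*Proof* We may assume $\delta\le1$. Put $N\triangleq k+2$ and $c_0\triangleq\frac12(\delta/(2\bar m))^n$.

*Step 1: a pointwise bound.* We claim that, for small $\ell$, all $z\in\mathsf D_\ell(\delta)$ and all $x\in D_0$,
$$\mathbb P(\theta(x)>-\delta\rho/2)\le e^{-c_0T}\pi_z^\delta(x)+e^{-NT}. \tag{5.2}$$
Suppose that this fails along a sequence. By (5.1), we may assume that $d_z(x)\to d_*\in[\delta,\infty]$ and $m_z(x)\to m_*$. The event in (5.2) is $\{w(x)<-(d_z(x)-\delta/2)\rho\}$.

If $d_*=\infty$, its probability is eventually at most $e^{-NT}$ by Corollary 1. If $d_*<\infty$ and $m_*=0$, the same holds by Theorem 1. In the remaining case, Theorem 1 bounds the probability by
$$\exp\big(-T[((d_*-\delta/2)/m_*)^n-o(1)]\big),$$
whereas $\pi_z^\delta(x)=\exp(-T[((d_*-\delta)/m_*)^n+o(1)])$. The two rates differ by at least $2c_0$. Each case gives a contradiction.

*Step 2: the inner inclusions.* Let $z\in\mathsf D_\ell(\delta)$, and let $\mathsf V$ be the volume of $\{x\in D_0\mid\theta(x)>-\delta\rho/2\}$. Integrating (5.2) gives $\mathbb E\mathsf V\le Ce^{-(1+c_0)T}$.

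Consider the event $\|w\|_\infty\le C_N\rho$, whose complement has probability at most $e^{-NT}$. On it, $\theta\le C_N\rho$ by (5.1), and the oscillation of $\theta$ on balls of radius $\ell$ is $o(\rho)$ by (4.1). A violation at any point therefore forces $\mathsf V\ge c\ell^n$. Since $\theta\le C$ for every realization, we obtain
$$V_\ell(z)\le C\ell^{-n}e^{-(1+c_0)T}+e^{-NT}=o(\tau),$$
$$\Phi_\ell(z)\le C\rho^ke^{-(1+c_0)T}+Ce^{-NT}=o(\varepsilon).$$
Here we used $\rho^k=\ell^kT^{k/n}$ and $e^{-NT}\le\ell^ke^{-2T}$.

*Step 3: the outer inclusions, first case.* Consider any sequence of controls $z=z_\ell\in\mathcal Z_{\rm ad}\setminus\mathsf D_\ell(-\delta)$. It suffices to find a subsequence along which $V_\ell(z)>\tau$ and $\Phi_\ell(z)>\varepsilon$.

Suppose that $\min d_z\le-\delta/2$ along a subsequence. Then $d_z\le-\delta/4$ on a shrinking set $X_\ell\subset D_0$ of volume at least $c\rho^n$. Theorem 1, applied to $-h$, shows that $\mathbb P(w(y)>\delta\rho/8)\to0$ uniformly on $X_\ell$. Thus $\theta(y)\ge\delta\rho/8$ with probability tending to one. Hence $V_\ell(z)\to1$ and $\Phi_\ell(z)\ge c\rho^{n+k}>\varepsilon$.

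*Step 4: the outer inclusions, second case.* Suppose now that $d_z\ge-\delta/2$ everywhere. Where $d_z>2\bar m$, we have $\pi_z^{-\delta}\le e^{-2T}$. The integral of $\pi_z^{-\delta}$ over $\{d_z\le2\bar m\}$ is therefore at least $e^{-T}/2$. Split this set into at most $CT^{n+1}$ pieces of diameter at most $1/T$, on each of which $d_z$ varies by at most $1/T$. One piece $X_\ell$ satisfies
$$\int_{X_\ell}\pi_z^{-\delta}\,dx\ge e^{-(1+o(1))T}.$$
Along a subsequence, the sets $X_\ell$ form a blow-up sequence, and $d_z\to d_*\ge-\delta/2$ and $m_z\to m_*$ uniformly on them. The last display forces $m_*>0$ and gives
$$|X_\ell|\ge e^{(a-1-o(1))T},\qquad a\triangleq((d_*+\delta)/m_*)^n. \tag{5.3}$$

Put $t\triangleq d_*+3\delta/4>0$, and choose $b$ with $(t/m_*)^n<b<a$. For $y\in X_\ell$ and small $\ell$, the inequality $w(y)<-t\rho$ implies $\theta(y)\ge\delta\rho/2$. By (4.9) and (5.3),
$$\Phi_\ell(z)\ge c\rho^k|X_\ell|e^{-bT}\ge\varepsilon e^{(a-b-o(1))T}>\varepsilon.$$

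To estimate $V_\ell$, take a maximal $3K\rho$-separated subset of $X_\ell$, with $K$ from Theorem 1. Its cardinality $\nu$ satisfies $c|X_\ell|\rho^{-n}\le\nu\le C\ell^{-n}$. The corresponding events $F_y$ are independent for small $\ell$, because $\ell=o(\rho)$. By (4.9),
$$V_\ell(z)\ge1-\exp(-\nu e^{-bT})-\nu e^{-2T}.$$
Here $\nu e^{-2T}=o(\tau)$, while (5.3) gives
$$\nu e^{-bT}/\tau\ge cT^{-1}e^{(a-b-o(1))T}\to\infty.$$
By concavity, $1-e^{-L\tau}\ge\tau(1-e^{-L\tau_0})/\tau_0$ for every $L>0$. The factor multiplying $\tau$ exceeds $1$ for large $L$. Thus $V_\ell(z)>\tau$ for small $\ell$. ∎

*Remark 1* If $\overline{D_0}\subset D$, the proof uses only a bound on the Lipschitz norm of $\psi$, so $\psi$ may depend on $\ell$. Fix $z$, and take $\psi=\bar u(z)-t\rho$ with $t>0$ and an arbitrary fixed $\tau\in(0,1)$. Then $z\in\mathsf D_\ell(\delta)$ eventually if $t-\delta>\max m_z$, and $z\notin\mathsf D_\ell(-\delta)$ eventually if $t+\delta<\max m_z$. This gives the sharp constant for the interior maximum of the homogenization error:
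$$\frac{\max_{\overline{D_0}}(\bar u(z)-u_\ell(z))}{\ell\,(n\log(1/\ell))^{1/n}}\to\max_{\overline{D_0}}\Lambda(\nabla\bar u(z))\quad\text{in probability}.$$

### 5.2 The Optimal Values

Let $\bar j_\ell(s)$ be the infimum of $\bar j$ over $\mathsf D_\ell(s)$. Thus $\bar j_\ell(0)$ is the optimal value under the deterministic constraint (1.5). Define
$$\mathcal C\triangleq\max_{\mu\in\partial\mathsf v(0)}\int\Lambda(\nabla\bar u(z_0))\,d\mu,\qquad\gamma_\ell\triangleq\Big(1-\frac{(n+1)\log(1/\ell)}{2T}\Big)^{1/n}\in[3^{-1/n},1].$$

**Theorem 3** *Let Assumptions 1–3 hold. The following statements are valid as $\ell\to0$.*

1. *The three optimal values agree to first order:*
$$j_\ell^{\rm rel}=j_\ell^{\rm ch}+o(\rho)=\bar j_\ell(0)+o(\rho).$$
2. *Let $z_\ell^\star$ minimize $j_\ell$ over the convex set $\mathsf C_\ell^{\rm rel}$. There are $\lambda_\ell=o(\rho)$ such that $z_\ell^\star+\lambda_\ell(\hat z-z_\ell^\star)$ belongs to $\mathsf C_\ell^{\rm ch}$ and has objective value $j_\ell^{\rm ch}+o(\rho)$.*
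3. *The price of uncertainty satisfies*
$$\gamma_\ell\,\mathcal C-o(1)\le\frac{j_\ell^{\rm ch}-\mathsf v(0)}\rho\le\mathcal C+o(1).$$

*In particular, if $\mathcal C>0$, then*
$$\frac{j_\ell^{\rm rel}-\mathsf v(0)}{j_\ell^{\rm ch}-\mathsf v(0)}\to1.$$
*If $\log(1/\tau)/\log(1/\ell)\to\infty$, both prices equal $(\mathcal C+o(1))\,\ell\log^{1/n}(1/\tau)$.*

*Proof* Fix $\delta\in(0,1]$. Below, constants that multiply $\delta$ do not depend on it, and $\ell$ is small depending on $\delta$. By Corollary 1, $|j_\ell-\bar j|\le C\ell$ on $\mathcal Z_{\rm ad}$. Theorem 2 therefore places all three optimal values in the interval
$$[\bar j_\ell(-\delta)-C\ell,\ \bar j_\ell(\delta)+C\ell]. \tag{5.4}$$

We also need a stability property. Suppose that admissible controls $z=z_\ell$ satisfy $\bar u(z)\ge\psi-o(1)$ and $\bar j(z)\le\mathsf v(0)+o(1)$. Every weak cluster point solves the homogenized problem, so $z\rightharpoonup z_0$. By compactness of the states in $C^1(\overline D)$,
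$$\|m_z-m_{z_0}\|_\infty\to0. \tag{5.5}$$

*Step 1: the upper bound.* Let $z$ attain $\mathsf v(\rho(m_{z_0}+3\delta))$. By (5.5), $d_z-\delta\ge m_z+\delta$. Hence $\pi_z^\delta\le\exp(-T(1+\delta/\bar m)^n)$, and $z\in\mathsf D_\ell(\delta)$. In particular, all the feasible sets are nonempty. By (3.1),
$$\bar j_\ell(\delta)\le\mathsf v(0)+\rho(\mathcal C+C\delta). \tag{5.6}$$

*Step 2: shifting the obstacle.* For $z\in\mathsf D_\ell(-\delta)$, put $z'\triangleq z+\lambda(\hat z-z)$ with $\lambda\triangleq4\delta\rho/s_0$. Then $d_{z'}\ge(1-\lambda)d_z+4\delta$ and $m_{z'}=m_z+O(\rho)$. Since $d_z\ge-2\delta$ by (5.1),
$$d_{z'}-\delta\ge(1-\lambda)(d_z+\delta)_++\delta.$$
At points where $(d_{z'}-\delta)/m_{z'}\le2$, we have $m_{z'}\ge\delta/2$ and $d_z\le C$. At these points, it follows that
$$\frac{d_{z'}-\delta}{m_{z'}}\ge\frac{(d_z+\delta)_+}{m_z}+\frac\delta{2\bar m}.$$
With $c_0$ as in the proof of Theorem 2, we conclude that $\pi_{z'}^\delta\le e^{-2c_0T}\pi_z^{-\delta}+e^{-2T}$ everywhere. Therefore
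$$z'\in\mathsf D_\ell(\delta),\qquad\bar j(z')\le\bar j(z)+C\delta\rho. \tag{5.7}$$
The interval (5.4) thus has length at most $C\delta\rho+C\ell$, which proves the first claim. For the second, apply (5.7) to $z_\ell^\star\in\mathsf D_\ell(-\delta)$, use $\mathsf D_\ell(\delta)\subset\mathsf C_\ell^{\rm ch}$, and let $\delta=\delta_\ell$ tend to zero sufficiently slowly.

*Step 3: the lower bound.* We claim that every $z\in\mathsf D_\ell(-\delta)$ satisfies
$$d_z\ge\gamma_\ell m_z-3\delta\quad\text{on }\overline{D_0}. \tag{5.8}$$
Where $m_z\le\delta$, this follows from (5.1). Let $m_z(x)>\delta$ and fix $\vartheta\in(\frac12,1)$. By the uniform interior ball condition, there is a unit vector $\mathsf n$ such that $D_0$ contains the half cylinder
$$\{x+y+t\mathsf n\mid y\perp\mathsf n,\ |y|\le\ell^\vartheta,\ y\cdot\nabla d_z(x)\le0,\ \ell\le t\le2\ell\}.$$
Its volume is at least $c\ell^{1+(n-1)\vartheta}$. Since $\bar u(z)-\psi$ is bounded in $C^{1,1/\vartheta-1}$, we have $d_z\le d_z(x)+C\ell/\rho$ and $m_z=m_z(x)+o(1)$ on this set. Integrating $\pi_z^{-\delta}$ over it gives, uniformly in $x$ and $z$,
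$$\Big(\frac{(d_z(x)+\delta+o(1))_+}{m_z(x)-o(1)}\Big)^n\ge1-\frac{(1+(n-1)\vartheta)\log(1/\ell)}T-o(1).$$
Taking $\vartheta$ close to $\frac12$ proves (5.8).

Choose $z\in\mathsf D_\ell(-\delta)$ with $\bar j(z)\le\bar j_\ell(-\delta)+\delta\rho$. By (5.1) and (5.6), the stability property (5.5) applies. Together with (5.8), it gives $d_z\ge\gamma_\ell m_{z_0}-4\delta$. The subgradient inequality, for a multiplier attaining $\mathcal C$, yields
$$\bar j(z)\ge\mathsf v\big(\rho(\gamma_\ell m_{z_0}-4\delta)\big)\ge\mathsf v(0)+\rho(\gamma_\ell\mathcal C-C\delta).$$
Combined with (5.4) and (5.6), this proves the third claim. Finally, if $\log(1/\tau)/\log(1/\ell)\to\infty$, then $\gamma_\ell\to1$ and $T/\log(1/\tau)\to1$. ∎

*Example 2* Consider the problem of keeping a region $\overline{D_0}\subset D$ above the temperature $\psi\equiv1$ with the least heating. Take the medium of Example 1, $J_0=0$, $f=z_a=0$, and a constant $z_b$ large enough for Assumption 3.

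Since $z=0$ is infeasible, every multiplier $\mu$ is nonzero. The optimality condition then gives
$$z_0=\min\Big\{z_b,\ \alpha^{-1}\int\mathcal G_{\bar A}(x,\cdot)\,d\mu(x)\Big\}>0.$$
Thus $\bar u(z_0)$ is a nonconstant supersolution in $D_0$. It touches the obstacle only on $\partial D_0$, and its gradient does not vanish at contact points by Hopf's lemma. Since $\mu$ is supported on the contact set and $\Lambda$ is a norm, $\mathcal C>0$. For $n=3$ and any fixed confidence level, the price of the chance constraint is therefore of exact order $\ell\log^{1/3}(1/\ell)$, and the convex problem recovers it with vanishing relative error.

## 6 Conclusion and Outlook

Under Assumptions 1–3, the relaxation of [20] with $\varepsilon=\tau\ell^{n+k}$ reproduces the feasible set and the global optimal value of the joint chance-constrained problem to first order in $\rho$. Both problems are governed by the deterministic constraint (1.5), in which the medium enters only through $\bar A$ and $\Lambda$.

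The results have three limitations. We give no rate for the $o(\rho)$ terms, and since $\ell/\rho$ decays only logarithmically for fixed $\tau$, convergence may be slow. If $\mathcal C=0$, as happens for a constant obstacle with only interior contact, Theorem 3 shows that both prices are $o(\rho)$ but does not compare them on a finer scale. Finally, the planar case, in which correctors grow logarithmically, is not covered.
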